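\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\usepackage[utf8]{inputenc}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\NN{\mathbb{N}}
\def\II{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newenvironment{dem}[1][Proof]{\vskip 2mm\noindent{\it #1}:}{\hfill$\square$\vskip 2mm}

\begin{document}

\title{Threshold phenomena on product spaces:\\ pivotal sets and exact stretched-exponential rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an increasing event on $\{1,\ldots,r\}^\NN$, \cite{Ros} bounds the error in the approximate zero-one law by a power of the largest pivotal probability. We show that if no set of $m$ coordinates decides the event with probability more than $1/4$, the worst error over a fixed parameter interval is $\exp(-m^{\theta^*+o(1)})$ as $m\to\infty$. We compute $\theta^*$ for every $r\geq2$ and every continuous, strictly increasing path of measures, and we construct events that attain it.
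\end{abstract}

\section{Introduction}

Kolmogorov's zero-one law says that an event which no finite set of coordinates can affect is trivial. \cite{Russo} found an approximate version for increasing events on $\{0,1\}^n$, which was made quantitative by \cite{Tal} and \cite{FK}. Using the method of \cite{BKKKL}, \cite{Ros} extended it to $\{1,\ldots,r\}^\NN$ as follows. Let $(\mu_t)$ be a differentiable path of probability measures on $\{1,\ldots,r\}$, let $\nu_t=\mu_t^{\otimes\NN}$, and suppose that the tails $\mu_t(\{k,\ldots,r\})$, $2\leq k\leq r$, increase at speed at least $S^*>0$ on $[t_1,t_2]$. Write $x^{J\to k}$ for the configuration $x$ with the coordinates in $J$ replaced by $k$. For an increasing event $A$ and a finite set $J$, define:
$$A_J=\{x\in A:\ x^{J\to1}\notin A\}\;.$$
If $\nu_t(A_{\{j\}})\leq\gamma$ for all $j$ and all $t\in[t_1,t_2]$, then Corollary 3.1 of \cite{Ros} and the remark after it give:
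\begin{equation}\label{eq:Ros}
\nu_{t_1}(A)(1-\nu_{t_2}(A))\leq\gamma^{S^*(t_2-t_1)/2}\;.
\end{equation}

Under this hypothesis, nothing better than a power of $\gamma$ can hold (see Remark 3). But Kolmogorov's hypothesis concerns sets of coordinates. Moreover, in percolation, where such inequalities are used \citep{Berg}, a one-arm bound on pivotal probabilities also controls sets (see Remark 2). The purpose of this note is to find how far (\ref{eq:Ros}) improves when sets are taken into account. Say that $J$ \emph{decides} $A$ on the event
$$\widehat A_J=\{x:\ x^{J\to r}\in A\mbox{ and }x^{J\to1}\notin A\}\;.$$
Let $\mathcal R_m$ be the class of increasing measurable events such that $\nu_t(\widehat A_J)\leq1/4$ whenever $|J|\leq m$ and $t\in[t_1,t_2]$. We prove that, for a fixed path and fixed $t_1<t_2$,
\begin{equation}\label{eq:main}
\sup_{A\in\mathcal R_m}\nu_{t_1}(A)(1-\nu_{t_2}(A))=\exp\left(-m^{\theta^*+o(1)}\right)\quad\mbox{as }m\to\infty\;,
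\end{equation}
with an explicit $\theta^*$. For Bernoulli measures on the interval $[\frac{1-\delta}2,\frac{1+\delta}2]$, it equals $\log_2(1+\delta)$. We also find the best exponent for the upper tail $1-\nu_{t_2}(A)$ when only the one-sided events $A_J$ are controlled.

Several earlier results show that an increasing event can be forced by changing the measure slightly and fixing a few coordinates. \cite{CG} obtain such a result on large alphabets from the structure theorem of \cite{Hatami}, of which \cite{FM} give a sharper form. \cite{Fri26} uses his junta theorem instead, and fixes $\exp(O(1/(\eps\delta)))$ coordinates to reach error $\eps$ after a change of size $\delta$. \cite{KLLM} prove threshold theorems for events that no small set of coordinates boosts, with the sparse regime in view. Rare events under a single measure are the subject of the isoperimetric conjectures of \cite{KK07}, and of \cite{KK13} and \cite{BKK}. To our knowledge, none of these works gives a stretched-exponential threshold bound on a fixed interval, or its exponent. Remark 4 uses our bound to answer a question of \cite{KK13}.

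The proof has two steps. Section \ref{sec:rare} gives an inequality for increasing events on $\{0,1\}^\NN$, in which the probability of the event enters only through its logarithm. Section \ref{sec:threshold} transfers it to $\{1,\ldots,r\}^\NN$ and constructs the matching examples. The main results are Corollaries \ref{coro:one} and \ref{coro:two}.

\section{An inequality for rare events on $\{0,1\}^\NN$}\label{sec:rare}

Inequality (\ref{eq:Ros}) is obtained by integrating a functional inequality along the path. Here we compare the two ends directly through their monotone coupling, as \cite{Lif} and \cite{KLLM} do. Applied to a rare event, hypercontractivity for this coupling loses a power of the probability of the event. We avoid this loss by passing to a measure, carried by the event, which solves an extremal problem and is hypercontractive for that reason. Gaining regularity by an extremal choice is a familiar idea, used for instance by \cite{ALWZ}.

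Let $\PP_p$ be the product Bernoulli measure of parameter $p$. Measurable means Borel. For an increasing event $E$ and a set of coordinates $J$, let $E^J$ be the set of configurations that belong to $E$ once their coordinates in $J$ are set to one.

\begin{theo}\label{theo:rare}
Let $0<p<p'<1$ and $1<b<\frac{\log(1-p')}{\log(1-p)}$. There is a constant $C=C(p,p',b)$ with the following property. For every increasing measurable $E\subset\{0,1\}^\NN$ with $\PP_p(E)>0$ and every integer $m\geq0$, there is a set $J$ such that $|J|\leq m$ and
$$\log\frac1{\PP_{p'}(E^J)}\leq\frac{C}{(m+1)^{b-1}}\left(\log\frac1{\PP_p(E)}\right)^b\;.$$
\end{theo}

We need two lemmas. The first belongs to the theory of hypercontractivity at large exponents of \cite{AG}. We prove it because the range of $b_0$ determines our exponents.

\begin{lemm}\label{lemm:hyper}
Let $0<p_1<p_2<1$ and $1<b_0<\beta:=\frac{\log(1-p_2)}{\log(1-p_1)}$. Let $(X_j,Y_j)_{j\leq n}$ be independent pairs of Bernoulli variables of parameters $p_1$ and $p_2$, with $X_j\leq Y_j$. There is $u\geq2$, independent of $n$, such that for every $f\geq0$ on $\{0,1\}^n$,
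$$\|\EE(f(X)|Y)\|_{b_0u}\leq\|f(X)\|_u\;.$$
\end{lemm}

\begin{dem}
By the usual tensorization through Minkowski's inequality, it suffices to treat $n=1$. By homogeneity and continuity, we may take $f(0)=1$ and $f(1)=e^{s/u}$ with $s$ real. Put $q=1-p_1$, $\rho=p_1/p_2$, and
$$L_c(z)=\frac1c\log(q^\beta+p_2e^{cz})\;,\qquad g_u(s)=u\log(1-\rho+\rho e^{s/u})\;.$$
Both functions are increasing and 1-Lipschitz. We must show that, for all $s$,
\begin{equation}\label{eq:twopoint}
L_{b_0}(g_u(s))\leq\log(q+p_1e^s)\;.
\end{equation}
Hoeffding's lemma gives $g_u(s)\leq\rho s+s^2/(8u)$, so that:
\begin{equation}\label{eq:hoeff}
L_{b_0}(g_u(s))\leq L_{b_0}(\rho s)+\frac{s^2}{8u}\;.
\end{equation}

Since $\beta>b_0$ and $\rho<1$, we can fix $s_0>0$ such that $L_{b_0}(-\rho s_0)<\log q$ and $L_{b_0}(\rho s_0)<s_0+\log p_1$. By (\ref{eq:hoeff}), when $u$ is large the same bounds hold for $L_{b_0}\circ g_u$ at $-s_0$ and $s_0$. This function is increasing and 1-Lipschitz, so (\ref{eq:twopoint}) holds for $|s|\geq s_0$.

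Next, the function
$$s\mapsto(q+p_1e^s)^\beta-q^\beta=\int_0^1\beta p_1e^s(q+vp_1e^s)^{\beta-1}\,dv$$
is log-convex, as an integral of log-convex functions. At $0$, its value is $p_2$ and its logarithmic derivative is $\beta\rho$. It is therefore at least $p_2e^{\beta\rho s}$, which means that $L_\beta(\rho s)\leq\log(q+p_1e^s)$. Since $L_c(z)=\frac1c\log\EE e^{czY_1}$, the difference $L_\beta(\rho s)-L_{b_0}(\rho s)$ is positive for $s\neq0$, and it is equivalent to $\frac12(\beta-b_0)p_2(1-p_2)\rho^2s^2$ at $0$. For large $u$, it is thus at least $s^2/(8u)$ on $[-s_0,s_0]$. With (\ref{eq:hoeff}), this proves (\ref{eq:twopoint}) on that interval.
\end{dem}

We write $H(\cdot|\cdot)$ for relative entropy. The second lemma uses a coordinate-by-coordinate coupling in the manner of \cite{Marton}.

\begin{lemm}\label{lemm:dom}
Let $Y$ be a random element, of law $\pi$, of an increasing set $E\subset\{0,1\}^n$. Let $\xi_j=\pi(Y_j=1\,|\,Y_i,\ i\neq j)$. For every $J$ and every $0<p'<1$,
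$$\log\frac1{\PP_{p'}(E^J)}\leq\log\frac1{p'}\;\sum_{j\notin J}\pi(Y_j=1,\ \xi_j>p')\;.$$
\end{lemm}

\begin{dem}
Let $d(z)$ be the relative entropy of the Bernoulli law of parameter $\max(z,p')$ with respect to that of parameter $p'$. The function $d$ is convex, and $d(z)\leq z\II_{z>p'}\log(1/p')$.

Put $\zeta_j=\pi(Y_j=1\,|\,Y_i,\ i<j)$. Generate $Y$ successively by $Y_j=\II_{U_j\leq\zeta_j}$, where the $U_j$ are independent and uniform on $[0,1]$. For $j\notin J$, let $Y'_j=\II_{U_j\leq\max(\zeta_j,p')}$. Completed by ones on $J$, the vector $Y'$ dominates $Y$, so it lies in $E$. Hence the relative entropy of the law of $(Y'_j)_{j\notin J}$ with respect to $\PP_{p'}$ is at least $\log(1/\PP_{p'}(E^J))$.

By the chain rule and convexity, this entropy is at most $\sum_{j\notin J}\EE\,d(\zeta_j)$. Since $\zeta_j$ is a conditional expectation of $\xi_j$, we have $\EE\,d(\zeta_j)\leq\EE\,d(\xi_j)$. Finally, $\EE(\xi_j\II_{\xi_j>p'})=\pi(Y_j=1,\ \xi_j>p')$.
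\end{dem}

We shall also use the following consequence of Pinsker's inequality and the superadditivity of relative entropy. If $\eta$ and $\eta_0$ are laws on $\{0,1\}^n$ and $\eta_0$ is a product measure, then for $\tau>0$,
\begin{equation}\label{eq:pinsker}
\#\{j:\ |\eta(x_j=1)-\eta_0(x_j=1)|\geq\tau\}\leq\frac{H(\eta|\eta_0)}{2\tau^2}\;.
\end{equation}

\begin{dem}[Proof of Theorem \ref{theo:rare}]
Write $\PP_p(E)=e^{-a}$, and suppose first that $E\subset\{0,1\}^n$. The letter $C$ denotes constants that depend only on $p$, $p'$ and $b$.

Choose $p<p_1<p_2<p'$ and $b_0$ such that $b<b_0<\frac{\log(1-p_2)}{\log(1-p_1)}$. Let $(X,Y)$ and $u$ be as in Lemma \ref{lemm:hyper}, and let $P$ and $\EE$ be the law and expectation of this pair. Call $(\varphi,\psi)$ a \emph{pair of densities} if $\varphi,\psi\geq0$ and $\EE\varphi(X)=\EE\psi(Y)=1$. Put $\lambda_0=1/u$ and $\lambda_0'=1-1/(b_0u)$. By Lemma \ref{lemm:hyper} and H\"older's inequality, every pair of densities satisfies:
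\begin{equation}\label{eq:BL}
\EE\left(\varphi(X)^{\lambda_0}\psi(Y)^{\lambda_0'}\right)\leq1\;.
\end{equation}
Since $\lambda_0/(1-\lambda_0')=b_0>b$, there is $\kappa\in\,]0,1[$ such that $\lambda=(1-\kappa)\lambda_0$ and $\lambda'=(1-\kappa)\lambda_0'$ satisfy $\lambda/(1-\lambda')=b$. Notice that $\lambda\leq1/2$. Define $\eps>0$ by:
\begin{equation}\label{eq:eps}
e^{4\eps/(1-\lambda')}\,\frac{p_2}{1-p_2}=\frac{p'}{1-p'}\;.
\end{equation}

\medskip\noindent\emph{Step 1: the extremal measure.}
To \emph{thin} a configuration means to keep each of its ones independently with probability $p/p_1$. Let $w(x)$ be the probability that $x$, once thinned, lies in $E$. Then $w$ vanishes outside $E$, and $\EE w(X)=e^{-a}$. Choose a pair of densities $(\varphi,\psi)$ that maximizes
$$M=\EE\left(w(X)\varphi(X)^\lambda\psi(Y)^{\lambda'}\right)\;.$$
It exists by compactness, and the constant densities show that $M\geq e^{-a}$. Put:
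$$F=w\varphi^\lambda\;,\qquad G(x)=\EE(\psi(Y)^{\lambda'}|X=x)\;,\qquad h(y)=\EE(F(X)|Y=y)\;.$$
Each of $\varphi$ and $\psi$ is optimal given the other, so the equality case of H\"older's inequality gives:
\begin{equation}\label{eq:EL}
wG=M\varphi^{1-\lambda}\;,\qquad h=M\psi^{1-\lambda'}\;.
\end{equation}

Let $\pi$ be the law of density $M^{-1}F(x)\psi(y)^{\lambda'}$ with respect to $P$. By (\ref{eq:EL}), its marginals have densities $\varphi$ and $\psi$. Under $\pi$ we have $X\in E$ and $Y\geq X$, so $Y\in E$. For any sets $B$ and $D$,
\begin{equation}\label{eq:inherit}
\pi(X\in B,\ Y\in D)\leq\pi(X\in B)^\lambda\,\pi(Y\in D)^{\lambda'}\;.
\end{equation}
This is trivial if the right-hand side is zero. Otherwise, it says that the pair $\varphi\II_B/\pi(X\in B)$, $\psi\II_D/\pi(Y\in D)$ does no better than $(\varphi,\psi)$.

By Jensen's inequality and (\ref{eq:BL}), $\EE_\pi\log(\varphi(X)^{\lambda_0}\psi(Y)^{\lambda_0'})\leq H(\pi|P)$. Therefore,
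\begin{eqnarray*}
H(\pi|P)&=&\log\frac1M+\EE_\pi\log w(X)+\EE_\pi\log\left(\varphi(X)^\lambda\psi(Y)^{\lambda'}\right)\\
&\leq&a+\EE_\pi\log w(X)+(1-\kappa)H(\pi|P)\;,
\end{eqnarray*}
that is,
\begin{equation}\label{eq:entropy}
\kappa H(\pi|P)+\EE_\pi\log\frac1{w(X)}\leq a\;.
\end{equation}

\medskip\noindent\emph{Step 2: the functions $w$ and $G$ have few jumps.}
Let $x^j$ be $x$ with coordinate $j$ set to zero. Define:
$$B_j'=\{x:\ w(x)>e^\eps w(x^j)\}\;,\qquad B_j''=\{x\notin B_j':\ G(x)>e^\eps G(x^j)\}\;.$$
Let $B_j=B_j'\cup B_j''$ and $\tau_j=\pi(X\in B_j)$. Every $x\in B_j$ has $x_j=1$. We claim that:
\begin{equation}\label{eq:sum}
\sum_j\tau_j\leq Ca\;.
\end{equation}

Fix $x$ with $w(x)>0$. Conditioning the thinning of $x$ to lie in $E$ costs relative entropy $\log(1/w(x))$. If $x_j=1$, this conditioning multiplies the probability $1-p/p_1$ of deleting $j$ by $w(x^j)/w(x)$. By (\ref{eq:pinsker}), $x$ thus belongs to at most $C\log(1/w(x))$ of the sets $B_j'$. Now (\ref{eq:entropy}) gives $\sum_j\pi(X\in B_j')\leq Ca$.

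Let $\sigma=(p_2-p_1)/(1-p_1)=P(Y_j=1|X_j=0)$. If $x_j=1$, then
$$\EE\left(\psi(Y)^{\lambda'}\II_{Y_j=1}\,\Big|\,X=x^j\right)=\sigma G(x)\;.$$
In particular $G(x)\leq G(x^j)/\sigma$. For $x\in B_j''$, we also have $w(x)\leq e^\eps w(x^j)$, so (\ref{eq:EL}) gives $\pi(X=x)\leq C\pi(X=x^j)$. When the latter probability is positive,
$$\pi(Y_j=1|X=x^j)=\sigma G(x)/G(x^j)>e^\eps\sigma\;.$$
The map $x\mapsto x^j$ is injective on $B_j''$. Applying (\ref{eq:pinsker}) to the conditional laws of $Y$ given $X=z$, and then the chain rule, we get:
\begin{eqnarray*}
\sum_j\pi(X\in B_j'')&\leq&C\sum_z\pi(X=z)\,\#\{j:\ z_j=0,\ \pi(Y_j=1|X=z)>e^\eps\sigma\}\\
&\leq&CH(\pi|P)\;.
\end{eqnarray*}
With (\ref{eq:entropy}), this proves (\ref{eq:sum}).

\medskip\noindent\emph{Step 3: the jumps of $h$ are rarer.}
Let $D_j=\{y:\ h(y)>e^{4\eps}h(y^j)\}$. By (\ref{eq:EL}), $F=w\,(wG/M)^{\lambda/(1-\lambda)}$, and $\lambda/(1-\lambda)\leq1$. Hence $F(x)\leq e^{3\eps}F(x^j)$ for $x\notin B_j$. Since $\EE(F(X^j)|Y=y)=h(y^j)$,
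$$h(y)\leq e^{3\eps}h(y^j)+\EE\left(F(X)\II_{X\in B_j}\,|\,Y=y\right)\;.$$
For $y\in D_j$, dividing by $h(y)$ gives $\pi(X\in B_j|Y=y)\geq1-e^{-\eps}$. By (\ref{eq:inherit}),
$$(1-e^{-\eps})\,\pi(Y\in D_j)\leq\tau_j^\lambda\,\pi(Y\in D_j)^{\lambda'}\;.$$
As $\lambda/(1-\lambda')=b$, we obtain $\pi(Y\in D_j)\leq C\tau_j^b$.

\medskip\noindent\emph{Step 4: the choice of $J$.}
If $y_j=1$ and $y\notin D_j$, then (\ref{eq:EL}) and (\ref{eq:eps}) give $\pi(Y=y)\leq\frac{p'}{1-p'}\pi(Y=y^j)$. In the notation of Lemma \ref{lemm:dom}, it follows that $\pi(Y_j=1,\ \xi_j>p')\leq\pi(Y\in D_j)$. Let $J$ consist of the $\min(m,n)$ indices with the largest $\tau_j$. By (\ref{eq:sum}), $\tau_j\leq Ca/(m+1)$ outside $J$. Lemma \ref{lemm:dom} now gives:
$$\log\frac1{\PP_{p'}(E^J)}\leq C\sum_{j\notin J}\tau_j^b\leq\frac{Ca^b}{(m+1)^{b-1}}\;.$$

\medskip\noindent\emph{Step 5: infinitely many coordinates.}
Let $E\subset\{0,1\}^\NN$. If $a=0$, take $J=\emptyset$. Otherwise, choose a compact $K\subset E$ with $\PP_p(K)\geq e^{-2a}$. Let $E_n$ be the set of configurations that dominate some element of $K$ on the first $n$ coordinates. These increasing events contain $K$ and decrease with $n$, and $\bigcap_nE_n\subset E$ by compactness.

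Let $J_n$ be the set given by Step 4 for $E_n$. Along a subsequence, $\II_{J_n}$ converges pointwise to some $\II_J$, and $|J|\leq m$. For fixed $k$ and large $n$ in this subsequence, $E_n^{J_n}\subset E_k^{J_n}=E_k^J$. Hence $\PP_{p'}(E_k^J)\geq\exp(-C(2a)^b(m+1)^{1-b})$ for every $k$. Since $\bigcap_kE_k^J\subset E^J$, the theorem follows.
\end{dem}

\section{Threshold phenomenon on $\{1,\ldots,r\}^\NN$: the exact exponents}\label{sec:threshold}

Let $r\geq2$ and let $I$ be an open interval. For $t\in I$, let $\mu_t$ be a probability measure on $\{1,\ldots,r\}$, and let $\nu_t=\mu_t^{\otimes\NN}$. We suppose that for every $k$ in $\{2,\ldots,r\}$, the function
$$P_k(t)=\mu_t(\{k,\ldots,r\})$$
is continuous and strictly increasing. In particular $0<P_k(t)<1$. Put $Q_k=1-P_k$, and for $s\leq t$ define:
$$\theta^+(s,t)=\min_{2\leq k\leq r}\left(1-\frac{\log P_k(t)}{\log P_k(s)}\right),\qquad\theta^-(s,t)=\min_{2\leq k\leq r}\left(1-\frac{\log Q_k(s)}{\log Q_k(t)}\right).$$
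Fix $t_1<t_2$ in $I$. For an increasing event $A$, let
$$\gamma_t(m)=\sup_{|J|\leq m}\nu_t(A_J)\;,$$
so that $\gamma_t(1)$ is the quantity $\gamma_t$ of \cite{Ros}.

\begin{coro}\label{coro:one}
Let $0<\theta<\theta^+(t_1,t_2)$. There is $c>0$, depending only on $\theta$, $\mu_{t_1}$ and $\mu_{t_2}$, such that for every increasing measurable $A\subset\{1,\ldots,r\}^\NN$ and every integer $m\geq0$,
\begin{equation}\label{eq:one}
1-\nu_{t_2}(A)\leq\exp\left(-c\,\big(\nu_{t_1}(A)-\gamma_{t_1}(m)\big)^{1-\theta}\,(m+1)^\theta\right)\;.
\end{equation}
Conversely, there is $C$ such that for every large $m$, some increasing event $A$ satisfies $\nu_t(A_J)\leq|J|/(4m)$ for all $t$ and $J$, together with
$$\nu_{t_1}(A)\geq\frac12\qquad\mbox{and}\qquad1-\nu_{t_2}(A)\geq\exp\left(-Cm^{\theta^+(t_1,t_2)}\right)\;.$$
In particular, (\ref{eq:one}) fails for every $\theta>\theta^+(t_1,t_2)$.
\end{coro}

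\begin{dem}
Let $b=1/(1-\theta)$. The hypothesis on $\theta$ says that $P_k(t_1)<P_k(t_2)^b$ for every $k$. We can therefore choose $\beta>b$ and $q\in\,]0,1[$ such that:
\begin{equation}\label{eq:slack}
P_k(t_1)\leq(qP_k(t_2))^\beta\quad\mbox{for }k=2,\ldots,r\;.
\end{equation}
Put $p=1-q$ and $p'=1-q^\beta$.

In place of the dyadic encoding of \cite{Ros}, we use the encoding by biased bits of \cite{CG}. Let $n_1=0$, and for $k\geq2$ let $n_k$ be the least integer such that $q^{n_k}\leq P_k(t_2)$. Give each coordinate $j$ the bits $\omega_{j,1},\ldots,\omega_{j,n_r}$, and define:
$$\Phi(\omega)_j=\max\{k:\ \omega_{j,i}=0\mbox{ for all }i\leq n_k\}\;.$$
The map $\Phi$ is decreasing, so $E=\{\omega:\Phi(\omega)\notin A\}$ is increasing. By the choice of $n_k$ and by (\ref{eq:slack}),
$$\PP_p(\Phi_j\geq k)=q^{n_k}\leq P_k(t_2)\;,\qquad\PP_{p'}(\Phi_j\geq k)=q^{\beta n_k}\geq P_k(t_1)\;.$$
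Thus the law of $\Phi$ is stochastically below $\nu_{t_2}$ under $\PP_p$, and above $\nu_{t_1}$ under $\PP_{p'}$.

We may suppose that $1-\nu_{t_2}(A)=e^{-a}>0$. Then $\PP_p(E)\geq e^{-a}$. Let $J'$ be the set of bits given by Theorem \ref{theo:rare}, and let $J$ be the set of coordinates that own them, so that $|J|\leq m$. If $\omega\in E^{J'}$, then $\Phi(\omega)^{J\to1}\notin A$. Hence,
$$\PP_{p'}(E^{J'})\leq\nu_{t_1}(x^{J\to1}\notin A)=1-\nu_{t_1}(A)+\nu_{t_1}(A_J)\;.$$
Since $1-z\leq\log(1/z)$, Theorem \ref{theo:rare} gives:
$$\nu_{t_1}(A)-\gamma_{t_1}(m)\leq Ca^b(m+1)^{1-b}\;.$$
Solving for $a$ yields (\ref{eq:one}), with a constant that depends only on $q$, $\beta$ and $b$.

For the converse, we use the tribes of \cite{BL}. Let $k$ attain the minimum in $\theta^+=\theta^+(t_1,t_2)$. Take $N=4m$ disjoint blocks of $\ell$ coordinates, where $\ell$ is the largest integer such that $P_k(t_1)^\ell\geq1/N$. Call a block \emph{full} if all its letters are at least $k$, and let $A$ be the event that some block is full. Then $\nu_{t_1}(A)\geq1-1/e$. Moreover $P_k(t_2)^\ell=(P_k(t_1)^\ell)^{1-\theta^+}=O(N^{\theta^+-1})$, so for large $m$,
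$$1-\nu_{t_2}(A)=(1-P_k(t_2)^\ell)^N\geq\exp(-Cm^{\theta^+})\;.$$
On $A$, pick a full block uniformly at random. By symmetry, each block is picked with probability at most $1/N$, whatever $t$ is. On $A_J$, the block picked meets $J$. Therefore $\nu_t(A_J)\leq|J|/N$.
\end{dem}

We turn to the two-sided inequality. As $t$ goes from $t_1$ to $t_2$, $\theta^-(t_1,t)$ increases strictly from $0$ and $\theta^+(t,t_2)$ decreases strictly to $0$, both continuously. They are thus equal at a unique $t_0\in\,]t_1,t_2[$. Define:
$$\theta^*=\theta^-(t_1,t_0)=\theta^+(t_0,t_2)\;.$$

\begin{coro}\label{coro:two}
Let $0<\theta<\theta^*$. There is $c>0$, depending only on $\theta$, the path, $t_1$ and $t_2$, such that for every $m\geq1$, every increasing measurable $A$ with $\sup_{|J|\leq m}\nu_{t_0}(\widehat A_J)\leq1/4$ satisfies:
$$\nu_{t_1}(A)(1-\nu_{t_2}(A))\leq\exp(-cm^\theta)\;.$$
Conversely, there is $C$ such that for every large $m$, some increasing measurable $A$ satisfies $\sup_{t\in I}\sup_{|J|\leq m}\nu_t(\widehat A_J)\leq1/m$ and
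$$\nu_{t_1}(A)(1-\nu_{t_2}(A))\geq\exp(-Cm^{\theta^*}\log m)\;.$$
In particular, (\ref{eq:main}) holds.
\end{coro}

\begin{dem}
Suppose that $\nu_{t_0}(A)\geq1/2$. Since $A_J\subset\widehat A_J$, Corollary \ref{coro:one} on $[t_0,t_2]$ gives $1-\nu_{t_2}(A)\leq\exp(-cm^\theta)$. If $\nu_{t_0}(A)<1/2$, reverse the alphabet and the time, and replace $A$ by its complement. This exchanges $\theta^+$ and $\theta^-$ and preserves the probabilities of the events $\widehat A_J$. The same argument then gives $\nu_{t_1}(A)\leq\exp(-cm^\theta)$.

For the converse, both tails must be as heavy as these bounds allow. We join two events by a tail event. Let $k$ attain the minimum in $\theta^-(t_1,t_0)$, and let $k'$ attain it in $\theta^+(t_0,t_2)$. Let $\ell$ and $\ell'$ be the largest integers such that:
$$Q_k(t_0)^\ell\geq\frac{\log m}m\;,\qquad P_{k'}(t_0)^{\ell'}\geq\frac{\log m}m\;.$$
Take a first family of $2m$ blocks of size $\ell$ and a second family of $2m$ blocks of size $\ell'$, all disjoint. Consider three increasing events:

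$\bullet$ $U$: every block of the first family contains a letter at least $k$;

$\bullet$ $V$: some block of the second family has all its letters at least $k'$;

$\bullet$ $T$: the set $\{j:x_j=r\}$ has lower density at least $P_r(t_0)$.

\noindent Let $A=U\cup(V\cap T)$. Changing finitely many coordinates does not affect $T$, and $\nu_t(T)=\II_{t\geq t_0}$ by the law of large numbers.

Let $|J|\leq m$, so that $J$ misses at least $m$ blocks of each family. For $t<t_0$,
$$\nu_t(\widehat A_J)\leq\nu_t(x^{J\to r}\in U)\leq(1-Q_k(t_0)^\ell)^m\leq\frac1m\;.$$
For $t\geq t_0$,
$$\nu_t(\widehat A_J)\leq\nu_t(x^{J\to1}\notin V)\leq(1-P_{k'}(t_0)^{\ell'})^m\leq\frac1m\;.$$
Finally,
\begin{eqnarray*}
\nu_{t_1}(A)(1-\nu_{t_2}(A))&=&\nu_{t_1}(U)\,(1-\nu_{t_2}(U))\,(1-\nu_{t_2}(V))\\
&\geq&(1-Q_k(t_1)^\ell)^{2m}\;Q_k(t_2)^\ell\;(1-P_{k'}(t_2)^{\ell'})^{2m}\;.
\end{eqnarray*}
By the choice of $k$ and $k'$, both $Q_k(t_1)^\ell$ and $P_{k'}(t_2)^{\ell'}$ are $O((\log m/m)^{1-\theta^*})$. Since $\ell=O(\log m)$, the product is at least $\exp(-Cm^{\theta^*}\log m)$.
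\end{dem}

\noindent{\bf Remark 1:} As in (\ref{eq:Ros}), there is a bound that does not depend on $r$. Suppose that $P_k(t_2)-P_k(t_1)\geq\delta>0$ for all $k$, which holds with $\delta=S^*(t_2-t_1)$ in the setting of (\ref{eq:Ros}). Then (\ref{eq:one}) holds for $0<\theta<1-e^{-e\delta}$, with $c$ depending only on $\theta$ and $\delta$. Indeed, take $b<\beta<e^{e\delta}$ and $q^\beta=1-\delta+(\log\beta)/e$. For $0<z<1$,
$$z-z^\beta=\int_1^\beta z^s\log\frac1z\,ds\leq\frac{\log\beta}e\;.$$
Thus $(qz)^\beta\geq z^\beta-(1-q^\beta)\geq z-\delta$, which gives (\ref{eq:slack}). We do not know whether (\ref{eq:one}) holds at the endpoint $\theta=\theta^+(t_1,t_2)$.

\medskip\noindent{\bf Remark 2:} If $\nu_{t_1}(A_J)\leq\gamma|J|$ for all $J$, with $\gamma>0$, then taking $m=\lfloor\nu_{t_1}(A)/(2\gamma)\rfloor$ in (\ref{eq:one}) gives:
$$1-\nu_{t_2}(A)\leq\exp\left(-\frac c2\,\nu_{t_1}(A)\,\gamma^{-\theta}\right)\;.$$
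When $\nu_{t_1}(A)$ is bounded below, this replaces the power of $\gamma$ in (\ref{eq:Ros}) by a stretched exponential. To check the hypothesis, suppose that each $x\in A$ is measurably assigned a set $W(x)$ such that $x$ stays in $A$ when all coordinates outside $W(x)$ are set to $1$. On $A_J$, the set $W(x)$ meets $J$, so any $\gamma\geq\sup_j\nu_{t_1}(x\in A,\ j\in W(x))$ will do. For a box crossing in Bernoulli percolation, $W(x)$ is an open crossing and this supremum is at most a one-arm probability.

\medskip\noindent{\bf Remark 3:} Single coordinates do not suffice. Take $N$ disjoint blocks of size $\ell$, the least integer such that $Q_2(t_1)^\ell\leq1/(2N)$. Let $A$ be the event that every block contains a letter at least $2$. Since $z(1-z)^{N-1}\leq1/N$ on $[0,1]$, we have $\gamma_t(1)=O(1/N)$ uniformly on $[t_1,t_2]$. Yet $\nu_{t_1}(A)\geq1/2$ and $1-\nu_{t_2}(A)\geq Q_2(t_2)^\ell\geq N^{-O(1)}$.

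\medskip\noindent{\bf Remark 4:} \cite{KK13} ask whether, for some fixed $K$, there are events $E\subset\{0,1\}^n$ of uniform probability about $n^{-K}$ that no set of $n/10$ coordinates can force with probability bounded below. As they recall, one may take $E$ increasing. The answer is no, and it remains no down to $\PP_{1/2}(E)\geq\exp(-n^{1/10})$. Theorem \ref{theo:rare} with $p=1/2$, $p'=0.545$, $b=9/8$ and $m=\lfloor n/200\rfloor$ gives $\PP_{p'}(E^J)\geq1-O(n^{-1/80})$. This probability is the mean of $\PP_{1/2}(E^{J\cup R})$, where $R$ contains each coordinate independently with probability $0.09$. For large $n$, some $R$ therefore satisfies $|J\cup R|\leq n/10$ and $\PP_{1/2}(E^{J\cup R})\geq1-O(n^{-1/80})$.

\end{document}
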